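# Online Search with Window Forecasts: Tight Bounds and the Cost of Looking Too Far Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Sun, Hajiesmaili and Lui gave a learning-augmented algorithm for trading energy with storage. Its guarantee needs a prediction of the best price over a period whose end depends on the algorithm's own decisions, while its experiments use the best price in a fixed window. This paper determines how much any algorithm can gain from window forecasts when demand is steady. Suppose that storage lets each unit be traded in any of $n$ consecutive slots, that the window has $w$ slots, and that prices vary by a factor $\theta$. For all $w\le n$ and all $\theta$, we find the exact optimal competitive ratios for buying and for selling. For buying, we also find the exact leading term as $\theta\to\infty$ for every $w$. The ratio is $1$ when $w=n$, but of order $\sqrt\theta$ for every other window, even if all forecasts are accurate. To leading order, a window one slot too long is as bad as a window of half the right length, and a window of at least $2n-1$ slots is as bad as no forecast. Selling behaves differently: its ratio is at most $\max\{n/w,w/n\}$ for every $\theta$.

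## 1 Introduction

Storage lets an electricity consumer buy before it consumes, and lets a producer sell after it generates. Both must act without knowing future prices, but both can usually obtain a short-term forecast. This paper asks what such a forecast is worth in the worst case.

The underlying models are one-way trading [2] and $k$-search [3]. Chau, Zhang and Chen [4] added storage and online demand. Yang et al. [5] found the optimal competitive ratio for buying with storage, and Lechowicz et al. [6] extended the model to flexible demand and smoothing costs. None of these bounds uses a forecast. Chau et al. also proposed a sliding-window algorithm, which they presented as a heuristic and evaluated by simulation. Regret bounds for storage under i.i.d. prices appear in [11].

For a single search, guarantees are known when the prediction is the overall best price [7, 8] or a sequence of advised trades [9, 10]. Lee et al. [1] brought best-price predictions to *online search with inventory dynamics* (OSID). Their consistency can be made arbitrarily close to $1$, provided that the prediction is the minimum price over the algorithm's own busy period. Their experiments instead use the minimum price in windows of 30, 60 and 120 minutes, with a battery that covers 90 minutes of peak demand. The longest window gives the smallest gain.

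Could a better algorithm recover near-perfect consistency from window forecasts? For buying, we show that it cannot, unless the window matches the storage duration exactly. We know of no earlier competitive bound for this problem that depends on the window length.

### 1.1 Contributions

**Exact ratios for short windows.** For $w\le n$, the optimal ratios satisfy the classical one-way trading conditions with the logarithm replaced by an explicit function $L$ (Theorems 3.1 and 3.2). The lower bound holds even if every price in the window is shown, while the algorithm needs only the best one. The main step bounds the storage used on arbitrary price sequences by the storage used on monotone staircases.

**A sharp loss for long windows.** For every $w\ne n$, the optimal buying ratio is $(1+o(1))\sqrt{\kappa(m)\theta/2}$ as $\theta\to\infty$ (Theorems 4.1 and 4.2), where

$$
m=\begin{cases}n/w,& w\le n,\\ \min\{w-n+1,\,n\},& w> n,\end{cases}
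\qquad
\kappa(x)=\begin{cases}0,&0<x\le1,\\ \dfrac{1-1/x}{2-\kappa(x-1)},&x>1.\end{cases}
\tag{1}
$$

The lower bound allows randomization and any additive constant. It therefore also applies to guarantees with the additive term used in [1].

**A separation between buying and selling.** The selling ratio is at most $\max\{n/w,w/n\}$. For $w\le n$, this is tight as $\theta\to\infty$.

Three ingredients come from earlier work. Trading just enough to protect a target ratio is the threat-based principle of [2], developed further in [12]. Splitting demand into separate searches appears in [1, 4, 5]. Making discretionary trades only when the current price is the best in its window is part of the heuristic in [4].

## 2 Problem Statement

### 2.1 Online search with steady demand

We study continuous OSID with one unit of demand (or supply) per slot. Prices are scaled to lie in $[1,\theta]$, with $\theta>1$. The inventory has integer capacity $B\ge1$, and $n=B+1$. The buyer starts full and the seller starts empty. In slot $t$, the algorithm sees $p_t$ and trades $x_t\ge0$. With $Y_t=x_1+\dots+x_t$, the inventory constraints of both problems read

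$$t-B\le Y_t\le t. \tag{2}$$

The horizon $T$ is not announced. After slot $T$, the backlog $T-Y_T$ is settled at the worst price $\bar p$, which is $\theta$ for the buyer and $1$ for the seller. The cost or revenue is $\mathrm{ALG}=\sum_t p_tx_t+\bar p\,(T-Y_T)$. We set $p_t=\bar p$ for $t>T$.

Call the portion $(u-1,u]$ of the cumulative trade *unit $u$*. By (2), it is traded during its *lifetime* $[u,u+B]$, which has $n$ slots. Conversely, trading every unit within its lifetime satisfies (2). If $p_u^*$ is the best price in the lifetime of $u$, then

$$\mathrm{OPT}=\sum\nolimits_{u=1}^T p_u^*. \tag{3}$$

### 2.2 Algorithms without forecasts

The optimal ratio $\varphi$ for buying with arbitrary demands [5] and the optimal ratio $\alpha$ for one-way trading [2] satisfy

$$\ln\frac{1-1/\theta}{1-1/\varphi}=\frac1\varphi,\qquad \ln\frac{\theta-1}{\alpha-1}=\alpha. \tag{4}$$

Thus $\varphi\sim\sqrt{\theta/2}$ and $\alpha\sim\ln\theta$. We use these results only for comparison.

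### 2.3 Forecast model

In slot $t$, the algorithm also receives $P_t$, the best price among $p_t,\dots,p_{t+w-1}$. The case $w=1$ means no forecast. Forecasts are accurate except in Section 4.4.

Let $\varphi_w$ be the infimum of all $\varphi$ for which some online buyer has $\mathrm{ALG}\le\varphi\,\mathrm{OPT}$ on every instance. Define $\alpha_w$ in the same way for sellers, using $\mathrm{OPT}\le\alpha\,\mathrm{ALG}$. The *long-run ratio* $\bar\varphi_w\le\varphi_w$ also allows an additive constant independent of the instance. That constant absorbs any change in the initial inventory or the settlement rule, so $\bar\varphi_w$ is the same under the conventions of [1].

The expected trades of a randomized algorithm form a feasible deterministic algorithm with the same expected objective. We therefore consider only deterministic algorithms.

Some restriction on demand is needed for a window to help at all. Otherwise, the adversary can follow each slot with $w-1$ slots of zero demand and price $\bar p$. Our lower bounds remain valid in every model that includes steady demand.

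## 3 Optimal Algorithms for Short Windows

In this section, $w\le n$ and $r=n-w$. We first give buying and selling a common form. For a target ratio $\varphi$ or $\alpha$ in $(1,\theta]$, define

$$
\begin{aligned}
&\text{buying:}&& v_t=\frac{\theta-p_t}{\theta(1-1/\varphi)},&& \mu=\frac1\varphi,&& V=\frac{1-1/\theta}{1-1/\varphi};\\
&\text{selling:}&& v_t=\frac{p_t-1}{\alpha-1},&& \mu=\alpha,&& V=\frac{\theta-1}{\alpha-1}.
\end{aligned}
$$

The *values* $v_t$ lie in $[0,V]$ and vanish after $T$. The forecast reveals $M_t=\max\{v_t,\dots,v_{t+w-1}\}$. Let $v_u^*$ be the largest value in the lifetime of $u$. Substituting into (3) shows that the target ratio is met exactly when

$$\mu\sum\nolimits_{t=1}^T v_tx_t\ \ge\ \sum\nolimits_{u=1}^T (v_u^*-1). \tag{5}$$

For real $t\ge0$ and $v\ge1$, let $G(t,v)=t(1-1/v)$ if $t\le w$. For $t>w$, let

$$G(t,v)=w\Big(1-\frac1v\Big)+\max_{1\le z\le v}\Big\{G(t-w,z)+\min\{t-w,r\}\Big(1-\frac zv\Big)\Big\}. \tag{6}$$

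Finally, define

$$L(V)=\sup_{j=0,1,2,\dots}\frac{G(n+jw,V)}{n+jw}.$$

### 3.1 Lower bound

**Theorem 3.1.** *If an online algorithm satisfies (5) on every instance, then $\mu\ge L(V)$. This holds even if it sees all of $v_t,\dots,v_{t+w-1}$ in slot $t$.*

**Proof of Theorem 3.1.** Fix $N=n+jw$ and $K=\lceil N/w\rceil$. Put $t_0=0$, and $t_i=N-(K-i)w$ for $1\le i\le K$. Unrolling (6) gives numbers $1=z_0\le z_1\le\dots\le z_K=V$ with

$$G(N,V)=\sum_{i=1}^K\frac{\Delta_i}{z_i},\qquad \Delta_i=(t_i-t_{i-1})(z_i-1)+\min\{t_{i-1},r\}(z_i-z_{i-1}). \tag{7}$$

The *staircase instance* $\mathcal I_i$ has horizon $t_i$, value $z_l$ in slot $t_l$ for $1\le l\le i$, and value $0$ elsewhere. In $\mathcal I_K$, no slot strictly between $t_i$ and $t_i+w$ has positive value. So the algorithm acts identically on $\mathcal I_i$ and $\mathcal I_K$ through slot $t_i$.

Passing from $\mathcal I_{i-1}$ to $\mathcal I_i$ adds $t_i-t_{i-1}$ units of best value $z_i$. It also raises the best value of the last $\min\{t_{i-1},r\}$ old units from $z_{i-1}$ to $z_i$. Hence (5) gives $\mu S_i\ge\Delta_1+\dots+\Delta_i$, where $S_i=\sum_{l\le i}z_lx_{t_l}$. Summation by parts yields

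$$\mu N\ge\mu\sum_{i=1}^K x_{t_i}=\frac{\mu S_K}{z_K}+\sum_{i<K}\mu S_i\Big(\frac1{z_i}-\frac1{z_{i+1}}\Big)\ge\sum_{i=1}^K\frac{\Delta_i}{z_i}=G(N,V).\qquad\square$$

### 3.2 Optimal algorithm

Call slot $t\in[1,T]$ a *peak* if $v_t=M_t$. Slot $T$ is always a peak. For a unit $u$, let $\tau(u)$ be the first slot $t\ge u+r$ with $v_t=M_{u+r}$. This is a best slot among the last $w$ of its lifetime, and it can be recognized when it arrives.

Each unit carries a *record* $z_u$ and a *charge* $F_u$. When a peak of value $v$ beats the record, trading $(1-z_u/v)/\mu$ adds $v-z_u$ to the left side of (5). The algorithm pools these amounts across units, so that one unit can use capacity that another does not need.

> **Algorithm 1.** Start with $a=0$ and $Y_0=0$, and with $z_u=1$ and $F_u=0$ for all $u\ge1$.
>
> If slot $t$ is not a peak, set $Y_t=\max\big(\{Y_{t-1}\}\cup\{u:\tau(u)=t\}\big)$.
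>
> If slot $t$ is a peak:
> 1. Call a unit $u$ *active* if $a-r<u\le t$.
> 2. For each active $u$ with $z_u<v_t$, add $1-z_u/v_t$ to $F_u$ and then set $z_u=v_t$.
> 3. Set $\displaystyle Y_t=\max_{c\in\{0,\dots,(t-r)^+\}}\Big\{c+\frac1\mu\sum_{c<u\le t}F_u\Big\}$, and then set $a=t$.

**Theorem 3.2.** *If $\mu\ge L(V)$, then Algorithm 1 is feasible and satisfies (5). Consequently, for all $w\le n$ and $\theta>1$,*

$$\varphi_w=\inf\Big\{\varphi\in(1,\theta]: L\Big(\frac{1-1/\theta}{1-1/\varphi}\Big)\le\frac1\varphi\Big\},\qquad \alpha_w=\inf\Big\{\alpha\in(1,\theta]: L\Big(\frac{\theta-1}{\alpha-1}\Big)\le\alpha\Big\}.$$

The proof rests on two propositions, which are proved in Appendix A.

**Proposition 3.3.** *Suppose $\mu\ge L(V)$. Immediately after any peak $b$, we have $\sum_{c<u\le b}F_u\le\mu(b-c)$ for every integer $0\le c\le b$.*

**Proposition 3.4.** *If the trades of Algorithm 1 are feasible, then they satisfy (5).*

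**Proof of Theorem 3.2.** The maximum in step 3 never decreases from one peak to the next, and at peak $t$ it is at least $t-r$. A non-peak slot $t$ can raise $Y$ only to a level of at most $t-r$. So $Y$ is nondecreasing, and Proposition 3.3 gives $Y_t\le t$.

If $\tau(u)\le T$, then $Y_{\tau(u)}\ge u$, whether or not $\tau(u)$ is a peak. Since $\tau(u)\le u+B$, we get $Y_t\ge t-B$. Now apply Proposition 3.4 and Theorem 3.1. $\square$

The function $L$ takes the place of the logarithm in (4). By (7), each $G(N,V)$ is a concave maximization in the variables $\ln z_i$. When $w=n$, we have $L(V)=1-1/V$ and both ratios equal $1$. Appendix A.3 derives the following for shorter windows.

**Corollary 3.5.** *Let $w<n$ and $q=\sqrt{n/r}$.*

*(a) If $V\le n/r$, then $L(V)=G(n,V)/n$.*

*(b) If $w\ge n/2$ and $1+q/\sqrt\theta\le q$, then $\varphi_w=\dfrac{(\sqrt\theta+q)^2}{2q\sqrt\theta+q^2+1}$.*

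*(c) $\alpha_w\le n/w$, and $\alpha_w\to n/w$ as $\theta\to\infty$.*

## 4 Online Search with Windows of Any Length

When $w>n$, the forecast may announce a low price that the buyer cannot wait for. That price then hides all the others in the window.

Recall $m$ and $\kappa$ from (1). Induction on $\lceil x\rceil$ shows that $\kappa$ is nondecreasing and takes values in $[0,1)$. Its limit solves $\kappa=1/(2-\kappa)$, so the limit is $1$. Its first values at integers are $\kappa(2)=1/4$, $\kappa(3)=8/21$ and $\kappa(4)=63/136$.

### 4.1 Lower bound

**Theorem 4.1.** *Let $w\ne n$. Put $N=n$ if $w<n$, and $N=m$ if $w>n$. For every $\theta>1$,*

$$(\bar\varphi_w-1)\Big(\bar\varphi_w+1+\frac nN\Big)\ \ge\ \frac{\kappa(m)(\theta-1)}2.$$

**Proof of Theorem 4.1.** Write $R=\theta-1$. Suppose that $\gamma\ge1$ and $(\gamma-1)(\gamma+1+n/N)<\kappa(m)R/2$. We show that $\mathrm{ALG}-\gamma\,\mathrm{OPT}$ is unbounded for every algorithm. We may assume that the algorithm fills the inventory whenever the price is $1$, since this only moves purchases to the lowest possible price.

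*Parameters.* Let $g=w$ if $w<n$, and $g=1$ if $w>n$, so that $N/g=m$. Put $K=\lceil m\rceil\ge2$, $t_i=N-(K-i)g$ and $\kappa_i=\kappa(t_i/g)$ for $1\le i\le K$. Define

$$f_K=1,\qquad f_i=\frac{f_{i+1}}{2-\kappa_i},\qquad q_i=\frac R\gamma(1-f_i).$$

Then $R>q_1>\dots>q_K=0$. By (1), we have $t_{i+1}\kappa_{i+1}f_{i+1}^2=t_if_if_{i+1}$ and $t_i\kappa_if_i^2=t_if_i(2f_i-f_{i+1})$. Subtracting and summing, with $\kappa_1=0$, gives

$$\sum_{i<K}t_if_i(f_{i+1}-f_i)=\frac{N\kappa(m)}2. \tag{8}$$

*Phases.* A phase of type $i<K$ has $t_i+n$ slots, and a phase of type $K$ has $N$ slots. In type $i$, the price is $1+q_l$ in slot $t_l$ for $l\le i$, it is $1$ in the last slot, and it is $\theta$ elsewhere. The instance is a concatenation of phases, so the algorithm starts and ends each phase full.

Types $i$ and $K$ cannot be distinguished through slot $t_i$, and no phase reveals the type of the next one:

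- If $w>n$, every phase has at most $m-1+n\le w$ slots, so every forecast equals $1$.
- If $w<n$, types $i$ and $K$ agree on their first $t_i+w-1$ slots. In particular, all types agree on their first $w$ slots.

*One phase.* Fix the history before a phase, and suppose that another phase follows it. The units of the phase contribute $t_i+n+t_iq_i$ to (3) in type $i<K$, and $N$ in type $K$. Suppose that in every type, the algorithm pays at most $\gamma$ times this contribution plus $\varepsilon$.

Let $X_i$ be the amount bought in the first $t_i$ slots, which is the same in types $i$ and $K$. In type $i<K$, constraint (2) forces at least $t_i-X_i$ units to be bought at price $\theta$. Thus

$$t_i+n+R(t_i-X_i)\le\gamma(t_i+n+t_iq_i)+\varepsilon.$$

It follows that $X_i\ge t_if_i-D/R$, where $D=(\gamma-1)(N+n)+\varepsilon$. In type $K$, summation by parts and (8) then give

$$\gamma N+\varepsilon\ \ge\ N+\sum_{i<K}(q_i-q_{i+1})X_i\ \ge\ N+\frac1\gamma\Big(\frac{RN\kappa(m)}2-D\Big).$$

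This rearranges to $(\gamma-1)(\gamma+1+n/N)+(\gamma+1)\varepsilon/N\ge\kappa(m)R/2$. That inequality is false for some $\varepsilon>0$ that does not depend on the history.

So the adversary can choose each phase to add more than $\varepsilon$ to $\mathrm{ALG}-\gamma\,\mathrm{OPT}$. The final phase changes this difference by a bounded amount. $\square$

### 4.2 Asymptotically optimal algorithm

For $w<n$, we use Algorithm 1. For $w>n$, put $h=w-n$ and $\gamma=\sqrt{\kappa(m)\theta/2}$. Call a price *cheap* if it is at most $\theta^{1/4}$. The *level* of a slot is $1$ if its price is cheap, and $(1-\gamma p_t/\theta)^+$ otherwise.

The next algorithm handles each unit separately. A unit is *lucky* if its lifetime contains a cheap slot. A unit *waits* by buying nothing until the next cheap slot. It *hedges* by keeping its purchased fraction equal to the highest level seen so far in its lifetime, and buying any remainder when the lifetime ends.

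> **Algorithm 2.** Start a phase at slot 1 and after every cheap slot. Number the slots and units of each phase from 1.
>
> - If $P_1$ is cheap, units $1,\dots,h$ hedge and later units wait.
> - Otherwise, lucky units wait and unlucky units hedge.

Let $\ell$ be the cheap slot of the phase, if there is one. In the first case, $\ell\le w$, so every waiting unit is lucky. In the second case, the first cheap forecast arrives in slot $\ell-w+1$. It reveals $\ell$ before any lucky unit begins its lifetime. Hence the algorithm is online and feasible.

**Theorem 4.2.** *Fix $n$ and $w\ne n$. As $\theta\to\infty$, both $\varphi_w$ and $\bar\varphi_w$ equal $(1+o(1))\sqrt{\kappa(m)\theta/2}$.*

The lower bound is Theorem 4.1, and the upper bound is proved in Appendix B.1. The windows $w=n+1$ and $w=n/2$ both have $m=2$, and so both have ratio asymptotic to $\sqrt{\theta/8}$. The windows $w\ge2n-1$ and $w=1$ all have $m=n$.

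### 4.3 Selling with long windows

A price that hides others from a seller is a high price. It earns enough revenue to pay for the opportunities it hides. Appendix B.2 makes this precise.

**Theorem 4.3.** *If $w>n$, then $\alpha_w\le w/n$ for every $\theta$.*

### 4.4 Untrusted forecasts

A window forecast can be checked within $w$ slots. The standard device of switching at the first error therefore shows that robustness costs nothing in the long run.

**Proposition 4.4.** *Allow additive constants. Suppose one buyer is $\eta$-competitive with accurate forecasts, and another is $\gamma$-competitive without forecasts, where $\eta\le\gamma$. Then a single buyer is $\eta$-competitive with accurate forecasts and $\gamma$-competitive with arbitrary forecasts.*

**Proof of Proposition 4.4.** Run the first buyer, clipping its trades to the feasible range. If $P_t$ is the first wrong forecast, fill the inventory in slot $t+w-1$ and start the second buyer in the next slot.

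Let $T'=\min\{T,t+w-1\}$. Before slot $t$, the run agrees with a run on $p_1,\dots,p_{T'}$ with accurate forecasts. It therefore costs at most $\eta(\sum_{u\le T'}p_u^*+n\theta)+O(1)$. Slots $t,\dots,T'$, including the refill or settlement, cost at most $(n+w)\theta$. The rest costs at most $\gamma\sum_{T'<u\le T}p_u^*+O(1)$. $\square$

No algorithm has robustness below $\bar\varphi_1$, because constant forecasts carry no information. The long-run Pareto frontier for window forecasts is thus the single point $(\bar\varphi_w,\bar\varphi_1)$.

## 5 Numerical Illustration

Take five-minute slots and $B=18$. This is the storage size of [1] with demand held at its peak, and it gives $n=19$. The table lists the coefficient of $\sqrt\theta$ in the optimal buying ratio.

| $w$ | 1 | 6 (30 min) | 12 (1 h) | 18 | 19 | 20 | 24 (2 h) | $\ge37$ |
|---|---|---|---|---|---|---|---|---|
| $\sqrt{\kappa(m)/2}$ | 0.62 | 0.45 | 0.30 | 0.11 | 0 | 0.35 | 0.53 | 0.62 |

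The effect already appears at $\theta=50$, which lies in the range reported in [1]. Corollary 3.5(b) gives $\varphi_{12}\approx2.81$, while Theorem 4.1 gives $\bar\varphi_{24}>2.94$. So in the worst case, no algorithm with accurate two-hour forecasts matches Algorithm 1 with one-hour forecasts. These figures concern worst-case inputs and do not predict performance on market traces.

## 6 Conclusion

We have determined the exact value of a window forecast when the window fits within the storage duration, and its leading-order value to a buyer for every window length. Near-perfect consistency at large $\theta$ is possible for a buyer only when $w=n$.

Three questions remain open. We do not know the exact buying ratio at finite $\theta$ when $w>n$, nor the exact long-run ratio at finite $\theta$ when $w\ne n$. We also do not know the optimal selling ratio for $w>n$, where we have only an upper bound.

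## A Proofs on Short Windows

Let $a<b$ be consecutive peaks, with $a=0$ if $b$ is the first peak. We use three facts.

- **(F1)** $M_t$ is nondecreasing on $(a,b]$. Indeed, at a non-peak slot $t$, the maximum $M_t$ is attained after $t$, so $M_t\le M_{t+1}$.
- **(F2)** If $a\ge1$ and $v_b>v_a$, then $b\ge a+w$.
- **(F3)** A unit $u\le T$ is active at a run of consecutive peaks. The run starts at the first peak $\ge u$. It ends at the first peak $\ge u+r$, or at $T$ if there is none.

### A.1 Proof of Proposition 3.3

For $1\le v\le V$ and $0\le x\le r$, define

$$
\begin{gathered}
\beta(v)=1-1/v-\mu,\qquad E(t,v)=G(t,v)-\mu t,\qquad E^*(v)=\sup_{j\ge0}E(n+jw,v),\\
H(x,v)=\max_{1\le z\le v}\{E(x,z)+x(1-z/v)\}.
\end{gathered}
$$

**Lemma A.1.** *These functions have the following properties.*

*(a) $E(x+w,v)=H(x,v)+w\beta(v)$ and $H(x,v)\ge x\beta(v)$. Also, $E(t,v)\ge t\beta(v)$ for $t\le n$.*

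*(b) $E(\cdot,v)$ is convex on $[0,n]$. $H(\cdot,v)$ is convex and superadditive on $[0,r]$.*

*(c) $E(n,v)\le E^*(v)\le0$ and $\beta(v)\le0$. Also, $E(t,v)\le0$ for $t\le n$.*

*(d) $E^*(z)+r(1-z/v)+w\beta(v)\le E^*(v)$ for $1\le z\le v$.*

*Proof.* The identity in (a) is (6). The bound on $H$ follows by taking $z=1$, since $G(x,1)=0$. Together they give the bound on $E$.

For (b), suppose that $E(\cdot,z)$ is convex on $[0,s]$ for every $z$, where $s\le r$. Then $\tilde H(x)=H(x,v)-x\beta(v)$ is convex and nonnegative on $[0,s]$, and $\tilde H(0)=0$. So $E(t,v)=t\beta(v)+\tilde H((t-w)^+)$ is convex on $[0,s+w]$. Starting from $s=0$, this proves both convexity claims. A convex function that vanishes at $0$ is superadditive.

For (c), $G$ is nondecreasing in $v$, so $\mu\ge L(V)$ gives $E^*(v)\le0$. Part (a) then gives $\beta(v)\le0$, and convexity gives the last claim.

Part (d) follows from (6) at $t=n+(j+1)w$ by taking the supremum over $j$. $\square$

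**Blocks.** The *height* of a peak $b$ is $\max\{1,v_b\}$. A *block* is an integer interval $(c,b]$ ending at a peak that is strictly higher than every other peak in the interval. The block's height is the height of $b$. Its *excess* is $\sum_{c<u\le b}(F_u-\mu)$, evaluated immediately after $b$.

Any interval ending at a peak $a$ splits into blocks of nonincreasing height: cut after its first highest peak, and repeat. By (F3), a unit that is still active after its own block ends has that block's height as its record. It therefore receives no further charge through slot $a$. Hence the sum of $F_u-\mu$ over the interval, immediately after $a$, is the sum of the excesses of its blocks. By Lemma A.1(c), it suffices to prove the following.

**Claim.** *A block of length $\ell$ and height $v$ has excess at most $E(\ell,v)$ if $\ell\le n$, and at most $E^*(v)$ if $\ell>n$.*

We use induction on $\ell$. Let the block be $(c,b]$, and write $\beta=\beta(v)$ and $\ell'=\min\{\ell,n\}$. If $b$ is its only peak, the excess is $\ell\beta\le\ell'\beta\le E(\ell',v)$, as required.

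Otherwise, let $a>c$ be the peak before $b$. By (F2), $b-a\ge w$. The units in $(a,b]$ contribute $(b-a)\beta\le w\beta$. Split $(c,a]$ into sub-blocks as above. At $b$, each unit $u>a-r$ in a sub-block of height $z$ receives the additional charge $1-z/v$. By induction, a sub-block of length $x$ whose units are all active at $b$ contributes at most $H(x,v)$.

*Case I: $a-c\le r$.* All units of the sub-blocks are active at $b$. Put $x=\ell'-w-(a-c)$. Then $x\ge0$ and $b-a\ge x+w$. By Lemma A.1, the excess is at most

$$H(a-c,v)+x\beta+w\beta\le H(\ell'-w,v)+w\beta=E(\ell',v).$$

*Case II: $a-c>r$.* Here $\ell>n$. Consider the sub-block that contains unit $a-r$. Let $z$ be its height, and let $x\in[0,r]$ be the number of its units that are active at $b$. Its length exceeds $x$. By induction and the convexity of $E(\cdot,z)$ on $[x,n]$, its own excess is at most $\max\{E(x,z),E^*(z)\}$.

Earlier sub-blocks have no active units and contribute at most $0$. Later sub-blocks are fully active and have total length $r-x$. So the excess of $(c,b]$ is at most

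$$\max\{E(x,z),E^*(z)\}+x(1-z/v)+H(r-x,v)+w\beta.$$

With $E(x,z)$ in place of the maximum, this is at most $H(x,v)+H(r-x,v)+w\beta\le E(n,v)\le E^*(v)$.

With $E^*(z)$ in place of the maximum, the expression is convex in $x$, so it suffices to check the endpoints. At $x=0$, it equals $E^*(z)+E(n,v)\le E^*(v)$. At $x=r$, it is at most $E^*(v)$ by Lemma A.1(d). This proves the claim and the proposition. $\square$

### A.2 Proof of Proposition 3.4

Fix consecutive peaks $a<b$, and put $c_0=(a-r)^+$. The active units at $b$ are those in $(c_0,b]$. For each of them, let $z_u$ be its record before $b$, let $f_u$ be the charge added at $b$, and put $y_u=M_{\min\{u+r,b\}}$.

By (F1), $y_u$ is nondecreasing in $u$ and at most $v_b$. It equals $v_b$ for $u\ge b-r$. We can therefore write

$$y_u=\sum_{c=c_0}^{(b-r)^+}\delta_c\,\mathbf 1[u>c]\qquad\text{with all }\delta_c\ge0.$$

The slots in $(a,b]$ trade the portion $(Y_a,Y_b]\subseteq(c_0,b]$. Any part of it that lies in unit $u$ is traded at value at least $y_u$. This is clear for a trade in slot $b$. A trade in a non-peak slot occurs at $\tau(u')$ for some active $u'\ge u$ with $u'+r<b$, so its value is $y_{u'}\ge y_u$.

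Step 3 gives two lower bounds on $Y_b$ for every $c\in[c_0,(b-r)^+]$. Using $c$ itself gives $Y_b\ge c+\mu^{-1}\sum_{c<u\le b}f_u$. Reusing the maximizer from peak $a$ (or $0$, if $a=0$), which is at most $c_0$, gives $Y_b\ge Y_a+\mu^{-1}\sum_{c_0<u\le b}f_u$. Therefore

$$\mu\sum_{a<t\le b}v_tx_t\ \ge\ \mu\sum_c\delta_c\big(Y_b-\max\{Y_a,c\}\big)\ \ge\sum_{c_0<u\le b}y_uf_u\ \ge\sum_{c_0<u\le b}(y_u-z_u)^+. \tag{9}$$

The last step holds because $y_u(1-z_u/v_b)\ge y_u-z_u$ whenever $z_u<y_u\le v_b$.

Now sum (9) over all peaks. Fix a unit $u\le T$ that is active at the peaks $b_1<\dots<b_l$, and put $e=\min\{u+r,b_l\}$. By (F3), $y_u=v_{b_i}$ at peak $b_i$ for every $i<l$. So the terms of unit $u$ telescope to

$$\max\{1,v_{b_1},\dots,v_{b_{l-1}},M_e\}-1.$$

By (F1), this maximum is at least every value in $[u,e]$. If $e=u+r$, then $M_e$ covers the rest of the lifetime. Otherwise $e=T$, and all later values are $0$. Hence unit $u$ contributes at least $v_u^*-1$, which proves (5). $\square$

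### A.3 Proof of Corollary 3.5

(a) Let $1\le z\le v\le V$, and let $z'\ge1$ attain the maximum in (6) for $G(n,z)$. Using the same $z'$ for $G(n,v)$ gives

$$G(n,v)-G(n,z)\ge(w+rz')\Big(\frac1z-\frac1v\Big)\ge\frac nz\Big(1-\frac zv\Big)\ge r\Big(1-\frac zv\Big).$$

By (6) and induction on $j$, it follows that $G(n+jw,v)\le G(n,v)+jw(1-1/V)$. Since $G(n,V)\ge n(1-1/V)$, the supremum defining $L$ is attained at $j=0$.

(b) Here $r\le w$, so the maximum in (6) for $G(n,V)$ is attained at $z=\sqrt V$. With $x=V^{-1/2}$, this gives $G(n,V)/n=1-x^2+(1-x)^2/q^2$. For buying, $\mu=1-x^2+x^2/\theta$. Thus $G(n,V)/n\le\mu$ exactly when $\sqrt V\le1+q/\sqrt\theta$.

Part (a) applies throughout that range, and outside it we have $L(V)\ge G(n,V)/n>\mu$. Solving $\sqrt V=1+q/\sqrt\theta$ for $\varphi$ gives the formula.

(c) In (7), the first term is at most $t_1$ and each later term is at most $n$. Since $N=t_1+(K-1)w$, we get $L(V)\le n/w$.

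For the limit, take $z_i=V^{i/K}$ and let $V\to\infty$. Each of the last $j$ terms of (7) tends to $n$. So $\liminf L(V)\ge jn/(n+jw)$ for every $j$, and $L(V)\to n/w$. Both claims now follow from Theorem 3.2. $\square$

## B Proofs on Windows of Any Length

### B.1 Upper bound in Theorem 4.2

Write $\sigma=1-\kappa$, which is positive and nonincreasing. We use two identities, valid for $x>1$, $s,j>0$ and $y\ge0$:

$$x\sigma(x)=1+\frac{x-1}{1/\sigma(x-1)+1},\qquad \min_{0\le z\le y}\Big\{sz^2+\frac{(y-z)^2}j\Big\}=\frac{y^2}{1/s+j}. \tag{10}$$

The first restates (1), and the second is a quadratic minimization.

**Case $w<n$.** For fixed $0<t\le n$, as $y\downarrow0$,

$$G(t,e^y)=t\big(y-\tfrac12\sigma(t/w)y^2\big)+O(y^3).$$

This is immediate for $t\le w$. For larger $t$, induction on $\lceil t/w\rceil$ and (6) give

$$G(t,e^y)=ty-\frac w2y^2-\frac{t-w}2\min_{0\le z\le y}\big\{\sigma(t/w-1)z^2+(y-z)^2\big\}+O(y^3),$$

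and (10) completes the step.

Now take $\varphi=c\sqrt\theta$ with a fixed $c>\sqrt{\kappa(m)/2}$. Then $\ln V=\mu+\mu^2/2-1/\theta+O(\theta^{-3/2})$. For large $\theta$, Corollary 3.5(a) applies and gives

$$L(V)=\mu+\tfrac12\kappa(m)\mu^2-1/\theta+O(\theta^{-3/2})<\mu.$$

By Theorem 3.2, the ratio $\varphi$ is achievable.

**Case $w>n$.** We analyze Algorithm 2. Since $\kappa(m)\ge1/4$, we have $\theta/\gamma\le8\gamma$. Raising a unit's purchased fraction from $f'$ to $f$ in a slot that is not cheap costs $(\theta/\gamma)(1-f)(f-f')$.

Every unlucky unit hedges and has $p_u^*>\theta^{1/4}$. Its hedging costs at most $\theta/\gamma$. Its remaining fraction is at most $\gamma p_u^*/\theta$, which costs at most $\gamma p_u^*$. In total it pays at most $\gamma(1+8\theta^{-1/4})p_u^*$.

For a lucky unit, let $0=f_0\le\dots\le f_l=1$ be its successive purchased fractions, and put $Q_u=\sum_i(f_i-f_{i-1})^2$. Then $Q_u\le1$, with equality for a waiting unit. Since $\sum_i(1-f_i)(f_i-f_{i-1})=(1-Q_u)/2$, the unit pays at most $\theta^{1/4}+\frac\theta{2\gamma}(1-Q_u)$.

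In a phase that ends with a cheap slot, the lucky units are the last $N$ units, for some $N\le n$. We show that they satisfy

$$\sum\nolimits_u Q_u\ge N\sigma(m). \tag{11}$$

Given (11), they pay at most $N(\theta^{1/4}+\gamma)$ and contribute at least $N$ to OPT. The ratio is then $\gamma(1+O(\theta^{-1/4}))$, as required.

Replacing a waiting unit by a hedging one can only decrease the left side of (11). In this proof, a *block* is a run of slots among the last $N$ whose final level is strictly the highest in the run. As in Appendix A.1, every run splits into blocks with nonincreasing final levels.

**Lemma B.1.** *If the $t$ units of a block with final level $z$ all hedge, then their squared increments within the block sum to at least $t\sigma(t)z^2$.*

*Proof.* This is clear for $t=1$. Otherwise, split the first $t-1$ slots into blocks with lengths $t_i$ and final levels $z_i$. The units of block $i$ stay at fraction $z_i$ from the end of that block until slot $t$. By induction, the monotonicity of $\sigma$, and (10), the sum is at least

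$$z^2+\sum_it_i\big(\sigma(t-1)z_i^2+(z-z_i)^2\big)\ge t\sigma(t)z^2.\qquad\square$$

If $N\le m$, the lemma with $t=N$ and $z=1$ proves (11).

Otherwise, $m=h+1$ and $N=h+j$ with $j\ge2$. Only the first $h$ lucky units can hedge, and we may assume that they all do. Split their $h$ slots into blocks. A unit in a block with final level $z$ must then move from $z$ to $1$ in $j$ slots. By the Cauchy–Schwarz inequality, this adds at least $(1-z)^2/j$ to $Q_u$. The other $j$ units wait. With $\rho=1/\sigma(h)$, Lemma B.1 and (10) give

$$\sum\nolimits_uQ_u\ge j+\frac h{\rho+j}.$$

Since $\kappa(h+1)=\frac{h\rho}{(h+1)(\rho+1)}$, inequality (11) follows if

$$\frac{\rho+j-1}{(\rho+j)(h+j)}\le\frac\rho{(\rho+1)(h+1)}.$$

Because $(\rho+j-1)(\rho+1)=\rho(\rho+j)+j-1$, this is equivalent to $h+1\le\rho(\rho+j)$. As $j\ge2$, it suffices to show that $\xi_h=1+1/\sigma(h)$ satisfies $\xi_h^2\ge h+2$.

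We have $\xi_1=2$. By (10), $\xi_{h+1}=1+(h+1)\xi_h/(\xi_h+h)$, which is increasing in $\xi_h$. If $\xi_h\ge\xi:=\sqrt{h+2}$, then $\xi_{h+1}\ge\xi+2/(\xi+2)$. Hence $\xi_{h+1}^2\ge\xi^2+4\xi/(\xi+2)\ge h+3$. This completes the induction and the proof. $\square$

### B.2 Proof of Theorem 4.3

Put $h=w-n$, and write $b_u=p_u^*$ for all $u\ge1$, so that $b_u=1$ for $u>T$. Then $P_s=\max\{b_s,\dots,b_{s+h}\}$.

In slot $u$, give unit $u$ the asking price $\min\{P_s:\max\{1,u-h\}\le s\le u\}$, which is at least $b_u$. Sell the unit when the price first reaches its asking price, or else at the end of its lifetime.

Call $u$ *good* if $b_u$ is the maximum of $b$ on some interval of $h+1$ positive integers that contains $u$. Call it *bad* otherwise. A good unit $u\le T$ has asking price $b_u$ and is sold at that price. Every $u>T$ is good.

Let $I=[i,j]$ be a maximal run of bad units. Every interval of $h+1$ units contains a good one, so $|I|\le h$. Let $u$ maximize $b$ on $I$. Each neighbour $u'\ge1$ of $I$ satisfies $b_{u'}>b_u$. Otherwise, the union of $I$ with the interval witnessing that $u'$ is good would be an interval of at least $h+1$ units on which $b\le b_u$, and $u$ would be good.

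In particular, $b_{j+1}>b_j$. So $p_{j+n}$ exceeds all of $p_j,\dots,p_{j+n-1}$. It follows that $j+n\le T$ and that $b$ is nondecreasing on $[j+1,j+n]$. A later bad run must begin with a strict decrease of $b$. Hence these $n$ units are all good, and each earns more than $\max_I b$.

These groups of $n$ units are disjoint for different runs. So the bad units contribute at most $h/n$ times as much to (3) as the good units do, and

$$\mathrm{OPT}\le\Big(1+\frac hn\Big)\mathrm{ALG}=\frac wn\,\mathrm{ALG}.\qquad\square$$
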